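# Quasiconvex Functions on Universal Covers of $C^0$-Typical Anosov Manifolds of Dimension at Least Three Are Constant Outside a Tube

Claude

*Autonomous unpublished manuscript*

**Abstract** A quasiconvex function on $\mathbb R^n$ with closed sublevel sets is known to be a nondecreasing transform of a quasiconvex function whose local minima are all global. We ask whether this remains true on a complete Riemannian manifold in which any two points are joined by a unique geodesic. We show that it does in dimension two, and that it can fail for every nonconstant function in each higher dimension.

Let $N$ be a closed manifold of dimension at least three, and let $\varepsilon>0$. Consider the metrics on $N$ with Anosov geodesic flow, a class which includes all negatively curved metrics. For a $C^0$-open and dense set of them, every proper convex subset of the universal cover lies within distance $\varepsilon$ of a single geodesic. For these metrics, every quasiconvex function is constant outside such a tube, every finite convex function is constant, and the whole space is the convex hull of three points. The proof rests on a thin perturbation of the metric which carries convex hulls along a hypersurface without creating conjugate points.

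**Keywords** Quasiconvex Function · Geodesic Convexity · Convex Hull · Conjugate Points · Anosov Metric

**Mathematics Subject Classification** 90C26 · 26B25 · 52A55 · 53C22 · 37D40

## 1 Introduction

Geodesic convexity extends convex and quasiconvex optimization to Riemannian manifolds [1]. A natural setting for it is a complete manifold in which any two points are joined by exactly one geodesic. These are the complete, simply connected manifolds without conjugate points.

A quasiconvex function may have flat parts, and hence local minima that are not global. Al-Homidan, Hadjisavvas and Shaalan [2] proved that in $\mathbb R^n$ this defect can be removed. A quasiconvex function with closed sublevel sets has the form $h\circ g$, where $h$ is nondecreasing and $g$ is *neatly quasiconvex*, that is, quasiconvex with only global minima. Their proof fills each flat part with convex sets, using the convexity of the distance to a convex set. This tool is also available under nonpositive curvature, but uniqueness of geodesics does not provide it: even balls may fail to be convex [3].

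Much of the work beyond nonpositive curvature concerns strictly convex functions. Burns [4] studied them on surfaces without conjugate points. In higher dimensions, their existence is the foliation condition of integral geometry [5]. Recently Amar [6] and Lam [7] constructed simple manifolds (compact balls with strictly convex boundary and no conjugate points) that violate this condition. Those examples obstruct strict convexity, but they are themselves convex bodies and still carry nonconstant convex functions. In another direction, Lytchak and Petrunin [8] found local restrictions on the boundaries of convex sets for generic metrics.

Our main aim is to show that, from dimension three on, unique geodesics are compatible with an almost complete absence of convex sets. Moreover, among the Anosov metrics of a closed manifold, this behavior is typical in the uniform topology. Given $\varepsilon>0$, we find an open and dense set of such metrics for which every proper convex subset of the universal cover lies in the $\varepsilon$-neighborhood of a geodesic. Every quasiconvex function is then constant outside a tube, and no nonconstant one has a decomposition as in [2]. In particular, this happens for arbitrarily small uniform perturbations of the hyperbolic space $\mathbb H^n$, $n\ge3$. We also show that the decomposition always exists on complete surfaces with unique geodesics.

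We first establish that the convex hull can only grow, up to a small error, under a small uniform change of the metric. We then construct a change that makes it grow by a definite amount. The main difficulty is to do this without creating conjugate points, although the curvature becomes very large and positive. Finally, we apply the construction along finitely many thin ellipsoids, which in dimension at least three can be kept disjoint.

## 2 Preliminaries

Manifolds are connected, metrics are smooth, and functions are real-valued. Let $M$ be complete, simply connected and without conjugate points. Then each $\exp_x$ is a diffeomorphism, and each unit speed geodesic $\mathbb R\to M$ is an isometric embedding, which we call a *line*. We write $d$ for the distance and $B(x,r)$, $\overline B(x,r)$ for the open and closed balls. We set

$$m_\tau(a,b)=\exp_a(\tau\exp_a^{-1}b),\qquad [a,b]=\{m_\tau(a,b):0\le\tau\le1\}.$$

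A set $C$ is *convex* if $[a,b]\subseteq C$ for all $a,b\in C$. Its closure is then convex. So is its interior, because $m_\tau(a,\cdot)$ is a diffeomorphism for $\tau>0$. The convex hull $\operatorname{conv}A$ consists of the points obtained from $A$ by finitely many operations $m_\tau$, $0\le\tau\le1$.

**Definition 2.1** A function $f:M\to\mathbb R$ is *quasiconvex* if $f\le\max\{f(a),f(b)\}$ on every segment $[a,b]$. It is *neatly quasiconvex* if, in addition, each of its local minima is global. We set $S_f(x)=\{f\le f(x)\}$ and $S_f^<(x)=\{f<f(x)\}$.

*Example 2.1* Lines and sufficiently small balls are convex. Hence the function equal to $0$ on a line and to $1$ elsewhere is quasiconvex. So is $\chi(d(\cdot,x)^2)$, if $\chi$ is nondecreasing and constant beyond a small positive threshold. Thus smooth nonconstant quasiconvex functions always exist.

Now let $N$ be a closed $n$-dimensional manifold with universal cover $M$. We denote by $\mathcal G$ the set of metrics on $N$ without conjugate points, with the $C^0$ topology. Metrics are lifted to $M$ without change of notation, and convexity always refers to $M$.

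The point $m_\tau(a,b)$ is the only one at distances $\tau d(a,b)$ from $a$ and $(1-\tau)d(a,b)$ from $b$. Consequently, it depends continuously on $(G,\tau,a,b)\in\mathcal G\times[0,1]\times M^2$.

We denote by $\mathcal A$ the set of *Anosov metrics* on $N$, those whose geodesic flow is Anosov. Only the following standard characterization will be used. Here $I$ is the index form, and test fields are Lipschitz with compact support.

**Proposition 2.1** *A metric belongs to $\mathcal A$ if and only if there is $c>0$ such that*

$$I(Y,Y)\ge c\int|Y|^2dt \tag{1}$$

*for every normal test field $Y$ along every unit speed geodesic. In particular, $\mathcal A\subseteq\mathcal G$, and $\mathcal A$ contains all negatively curved metrics.*

*Proof* An Anosov metric has no conjugate points [9]. Its stable and unstable bundles are the graphs of continuous symmetric solutions $U^\pm$ of the Riccati equation, and $U^+-U^-$ is invertible [10]. Since $I(Y,Y)=\int|Y'-U^\pm Y|^2$, we have $\int|(U^+-U^-)Y|^2\le4I(Y,Y)$. This gives (1).

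Conversely, (1) excludes conjugate points. It also excludes nonzero bounded normal Jacobi fields $Y$, since $I(\chi Y,\chi Y)=\int\dot\chi^2|Y|^2$ for every cutoff $\chi$. These two properties imply that the metric is Anosov [10]. □

To compare the index forms of different metrics, we fix an auxiliary metric on $N$, with connection $\nabla$, curvature $\bar R$ and norm $|\cdot|$. For a test field $Y$ along a $C^1$ curve $\gamma$, put $\dot Y=\nabla_{\dot\gamma}Y$, $\|Y\|^2=\int(|Y|^2+|\dot Y|^2)dt$, and

$$\begin{aligned}Q_G(\gamma;Y)=\int\Big[&G(\dot Y,\dot Y)+2(\nabla_YG)(\dot\gamma,\dot Y)+\tfrac12(\nabla^2_{Y,Y}G)(\dot\gamma,\dot\gamma)\\&+G(\bar R(Y,\dot\gamma)Y,\dot\gamma)+G(Y,\dot\gamma)^2\Big]dt.\end{aligned}\tag{2}$$

The first four terms give the second derivative of the $G$-energy along the variation defined by $Y$ and the auxiliary exponential map. If $\gamma$ is a $G$-geodesic, their integral is therefore $I(Y,Y)$.

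**Proposition 2.2** *Let $G\in\mathcal A$. There are $c,L,\eta>0$ such that $Q_G(\gamma;Y)\ge c\|Y\|^2$ for all test fields $Y$, provided that on every interval of length $L$ the curve $\gamma:\mathbb R\to N$ is $\eta$-close in $C^1$ to a unit speed $G$-geodesic. Moreover, $\mathcal A$ is open in the $C^2$ topology.*

*Proof* First let $\gamma$ be a unit speed geodesic, and write $Y=Y^\perp+a\dot\gamma$. Then

$$Q_G(\gamma;Y)=I(Y^\perp,Y^\perp)+\int(\dot a^2+a^2)\ge c_1\int|Y|^2 .$$

Formula (2) also gives $Q_G\ge c_2\int|\dot Y|^2-C\int|Y|^2$. Together these yield $Q_G\ge3c\|Y\|^2$ for some $c>0$.

In a $\nabla$-parallel frame, the coefficients of (2) depend continuously on $\gamma\in C^1$. So for each $L$ there is $\eta$ such that $Q_G\ge2c\|Y\|^2$ for the curves of the statement and for fields supported in an interval of length $L$. Choose cutoffs $\chi_j$ supported in such intervals, with $\sum\chi_j^2=1$ and $\sum\dot\chi_j^2\le CL^{-2}$. Then

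$$Q_G(\gamma;Y)=\sum_jQ_G(\gamma;\chi_jY)-\int\sum_j\dot\chi_j^2\,G(Y,Y)\ge(2c-C'L^{-2})\|Y\|^2,$$

and it suffices to take $L$ large.

If $G'$ is $C^2$-close to $G$, this estimate applies to the unit speed $G'$-geodesics, and the coefficients of $Q_{G'}-Q_G$ are small. Hence $G'$ satisfies (1). □

## 3 Continuity Properties of the Convex Hull

Our first result is a lower semicontinuity property of the convex hull, with respect to both the set and the metric.

**Proposition 3.1** *Let $G\in\mathcal G$, $A\subseteq M$, and let $K$ be a compact subset of the interior of $\overline{\operatorname{conv}_GA}$. There are points $a_1,\dots,a_k\in A$, a number $\beta>0$ and a neighborhood $\mathcal U$ of $G$ in $\mathcal G$ with the following property. If $G'\in\mathcal U$, then every $G'$-convex set that meets all the $G$-balls $B(a_i,\beta)$ contains $K$.*

*Proof* By compactness, it is enough to treat a neighborhood of one point $x\in K$. Given points $z_e$, $e\in\{-1,1\}^n$, define $F:[-1,1]^n\to M$ by geodesic interpolation between them, one coordinate after the other. In Euclidean space, the choice $z_e=e$ gives the identity map.

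Use normal coordinates at $x$, magnified by a large factor. In these coordinates $m_\tau$ is as close as we wish to linear interpolation on bounded sets, and the points $e$ belong to $\overline{\operatorname{conv}_GA}$. We can therefore choose $z_e\in\operatorname{conv}_GA$ so that $|F(t)-t|_\infty<1/4$ on the cube.

The points $z_e$ arise from finitely many $a_i\in A$ by finitely many interpolations. Repeat all the interpolations with the metric $G'$, starting from points of a $G'$-convex set $C$ that are close to the $a_i$. If $\beta$ and $\mathcal U$ are small, we obtain a continuous map $F':[-1,1]^n\to C$ with $|F'(t)-t|_\infty<1/2$. For $|z|_\infty\le1/2$, Brouwer's theorem gives a fixed point of $t\mapsto z+t-F'(t)$. Thus $z\in C$. □

Generic metrics are known to have no nontrivial totally geodesic submanifolds [8,11]. We include a proof of the consequence that we need.

**Proposition 3.2** *Let $n\ge3$. Every metric of $\mathcal A$ is a $C^\infty$ limit of metrics of $\mathcal A$ for which the closed convex hull of any three non-collinear points has nonempty interior.*

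*Proof* Consider the triples $(v,w,\nu)$ at points of $N$, where $v,w$ are orthonormal for the auxiliary metric and $\nu$ is a unit covector annihilating both. They form a compact manifold of dimension $4n-6$. Using the connection $D$ and the curvature $R$ of $G$, set

$$\Psi_j(G;v,w,\nu)=\nu\big((D^j_{v,\dots,v}R)(w,v)v\big),\qquad0\le j\le4n.$$

Given a triple, choose coordinates centered at its base point in which $\partial_1=v$, $\partial_2=w$, and $\partial_3$ is $G$-dual to $\nu$ at that point. Perturb $G$ in the direction $x_1^jx_2x_3\,dx_1^2$, cut off away from the point. At this triple, $\Psi_i$ is unchanged for $i<j$, and $\Psi_j$ changes at the rate $-j!/2$.

By compactness, there is a finite-dimensional family $G_a$ with $G_0=G$ such that $(a,v,w,\nu)\mapsto(\Psi_j)_j$ is a submersion for small $a$. Its zero set has smaller dimension than the parameter space. Hence, for almost every small $a$, the functions $\Psi_j(G_a;\cdot)$ have no common zero. Also $G_a\in\mathcal A$, by Proposition 2.2.

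Such a metric has no totally geodesic submanifold of dimension between $2$ and $n-1$, even locally. Indeed, all $\Psi_j$ would vanish for $v,w$ tangent and $\nu$ conormal to it. By [12, Theorem 1.6], a nonempty closed convex set is the closure of a connected totally geodesic submanifold. If the set is not contained in a line, this submanifold must have dimension $n$. □

Next we show that triangles of bounded size detect whether a convex set lies in a tube. The *defect* of a triple is the minimum of $d(a,b)+d(b,c)-d(a,c)$ over its orderings. It vanishes exactly for collinear triples.

**Proposition 3.3** *Let $G\in\mathcal G$ and $\varepsilon>0$. There are a neighborhood $\mathcal U$ of $G$ in $\mathcal G$ and a set $\mathcal T$ of $G$-non-collinear triples, compact modulo deck transformations, with the following property. If $G'\in\mathcal U$ and a $G'$-convex set $C$ contains no triple of $\mathcal T$, then $C$ lies in the $\varepsilon$-neighborhood of a line, both taken with respect to $G'$.*

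*Proof* Put $r=\varepsilon/5$. Let $\mathcal T$ consist of the triples of $G$-diameter at most $4r$ and $G$-defect at least $\eta$. Below, distances and lines refer to $G'$. We claim that the following holds if $\eta>0$ and $\mathcal U$ are small.

(L) If $\gamma$ is a line with $\gamma([0,r])\subseteq C$, $z\in C$, and $\ell=d(z,\gamma(0))\le r$, then $z$ is within $r/50$ of $\gamma(\ell)$ or of $\gamma(-\ell)$.

Otherwise, take counterexamples with $\eta\to0$ and $G'\to G$, and move them into a compact set by deck transformations. In the limit we obtain a $G$-line $\gamma$ and a point $z$ outside it such that $(\gamma(0),\gamma(r),z)$ has defect zero. This is impossible.

Now let $a,b,x\in C$ satisfy $d(a,b)\ge\max\{d(a,x),d(b,x)\}$. We show that $D:=d(x,[a,b])\le4r$. Suppose that $D>4r$, and let $p\in[a,b]$ be nearest to $x$. We may assume $d(p,b)\ge d(p,a)$, so that $d(p,b)>2r$.

Divide $[p,x]$ by points $p=x_0,\dots,x_k=x$ into steps of equal length $\ell\in[r/2,r]$. Then $d(x_i,[a,b])=i\ell$, and so $d(x_i,b)\ge\max\{i\ell,2r-i\ell\}\ge r$. Thus (L) applies to the line $\gamma_i$ that starts at $x_i$ towards $b$.

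The neighbors $x_{i-1}$ and $x_{i+1}$ are $2\ell$ apart, so one is near $\gamma_i(\ell)$ and the other near $\gamma_i(-\ell)$. It follows that the increments $d(b,x_{i+1})-d(b,x_i)$ all have the same sign, and absolute value at least $0.9\ell$.

Since $d(x_1,[a,b])=\ell$, the point $x_1$ must be near $\gamma_0(-\ell)$, and $\gamma_0(-\ell)\notin[a,b]$. So the increments are positive and $d(a,p)<r$. This gives the contradiction

$$d(b,x)\ge d(b,p)+0.9D>d(a,b).$$

By choosing a pair at maximal distance, we see that every finite subset of $C$ lies within $4r$ of a line. Take an increasing sequence of finite subsets with dense union. The corresponding lines meet a fixed compact set, so a subsequence converges to a line. All of $C$ is within $4r<\varepsilon$ of this line. □

## 4 Perturbation of the Metric in a Thin Layer

Fix $G\in\mathcal A$. Let $\Sigma\subseteq N$ be a finite disjoint union of closed hypersurfaces with positive definite second fundamental form. Let $s$ be the signed distance to $\Sigma$, positive on the convex side. On a collar $]-s_0,s_0[\times\Sigma$ we have

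$$G=ds^2+H_s,$$

where $\partial_sH_s$ is uniformly negative definite. We will replace $G$ on the collar by

$$G_\mu=ds^2+H_{\varphi(s)},\qquad\varphi(s)=\int_0^s\psi(r)\,dr. \tag{3}$$

This multiplies the second fundamental forms of the level hypersurfaces by $\psi$. We need $\psi$ to be so small in a thin layer that $\int ds/\psi$ is large. On the other hand, a rapid increase of $\psi$ produces conjugate points. The profile below meets both requirements. It is suggested by the classical Herglotz–Wiechert description of travel times in a layered medium as an Abel transform.

For small $\mu>0$, set

$$\lambda=1-\mu,\qquad\sigma=\mu^3,\qquad s_1=\sigma^6 .$$

Let $0<\delta<s_1/4$, to be fixed shortly. Choose a smooth function $\zeta$ with values in $[0,1]$, supported in $]\delta,s_1[$ and equal to $1$ on $[2\delta,s_1/2]$. We define a smooth positive function $\psi$ as follows.

– On $[\delta,s_0/3]$, it is the solution of

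$$(s+3\delta)\psi'=\zeta(s)\,\frac{\psi(\lambda-\psi)}{\lambda+\psi},\qquad\psi(s_1)=1-2\mu. \tag{4}$$

This solution is nondecreasing and stays in $]0,\lambda[$.

– For $s\le0$, it equals $1$. On $[0,\delta]$ it is nonincreasing, and constant near both ends.

– For $s\ge s_0/3$, it equals $1-2\mu+2\mu\chi+\nu\chi'$. Here $\chi$ is a fixed smooth step from $0$ to $1$, with $\chi'$ supported in $]s_0/3,2s_0/3[$, and $\nu=O(\mu)$ is chosen so that $\varphi(s_0)=s_0$.

By (4), the function $X=\psi/(\lambda-\psi)^2$ satisfies $(s+3\delta)X'=\zeta X$ and $X\le\mu^{-2}$ on $[\delta,s_1]$. Hence $\psi\le X\le5s/(\mu^2s_1)$ on $[2\delta,s_1/2]$. We can therefore fix $\delta$ so small that

$$\int_0^{s_1}\frac{ds}{\psi(s)}\ge\frac1\mu. \tag{5}$$

Moreover, $s\psi'\le\psi$ on $]0,s_0/3]$, so $\psi(s)/s$ is nonincreasing there. Since $\psi(\sigma/4)=1-2\mu$, we get

$$\psi(s)\ge\frac s\sigma\quad\text{and}\quad\varphi(s)\ge\frac{s\psi(s)}2,\qquad0\le s\le\frac\sigma4. \tag{6}$$

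As $\varphi(s)=s$ near the ends of the collar, (3) defines a smooth metric on $N$. These metrics are bounded in $C^1$ and converge uniformly to $G$ as $\mu\to0$. Hence they converge in $C^{0,\alpha}$ for every $\alpha<1$. Outside the *layer* $\{0<s<s_1\}$, we have $G_\mu-G=O(\mu)$ in $C^2$.

**Theorem 4.1** *If $G\in\mathcal A$, then $G_\mu\in\mathcal A$ for all sufficiently small $\mu$.*

*Proof* Choose the auxiliary metric of Section 2 to be a product on the collar. Let $\gamma:\mathbb R\to N$ be a unit speed $G_\mu$-geodesic and $Y$ a test field along it. All constants below are independent of $\mu,\delta,\gamma$ and $Y$.

In the collar, write $\gamma=(s,x)$, $Y=(y,\xi)$, and $P=-\frac12(\partial_sH)_{\varphi(s)}(\dot x,\dot x)$. The geodesic equations and the uniform $C^1$ bound give

$$\ddot s=-\psi(s)P,\qquad c_0(1-\dot s^2)\le P\le C_0,\qquad|\dot P|\le C_0. \tag{7}$$

When $H_{\varphi(s)}$ is differentiated in (2), each factor $y$ comes with a factor $\psi$, except in the single term that contains $\psi'$. We drop the last term of (2), which is nonnegative. The integrand of $Q_{G_\mu}$ is then seen to be at least

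$$\dot y^2-\psi'Py^2+H_{\varphi(s)}(\dot\xi,\dot\xi)-C(|\xi|+\psi|y|)(|\xi|+\psi|y|+|\dot\xi|). \tag{8}$$

We control the unbounded term $\psi'Py^2$ in four steps.

– **Step (1): The passages through the layer are short.** A *visit* is a maximal time interval spent in the collar. By (7), $s$ is concave during a visit. Call the visit *grazing* if $0<s(t_0)\le s_1$ and $|\dot s(t_0)|\le\sigma$ at some time $t_0$.

A visit that is not grazing crosses the layer at most twice. Each *crossing interval* has length at most $s_1/\sigma=\sigma^5$.

For a grazing visit, let $J$ be the interval on which $s>0$; we call it a *grazing interval*. There is a constant $\tau_0\in\,]0,1/8]$ such that, for $|t-t_0|\le\tau_0$, the geodesic stays in the collar and $|\dot s|\le1/2$. For these times $P\ge c_0/2$, and concavity gives $s\le s_1+\sigma/8\le\sigma/4$. By (6), we have $\ddot s\le-c_0s/(2\sigma)$ as long as $s>0$. Sturm comparison now shows that $|J|\le C\sqrt\sigma$. In particular, the preceding bounds hold on all of $J$, and $s=0$ at its ends.

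Call the crossing and grazing intervals *exceptional*. A visit that meets the layer lasts at least $s_0$. So each unit time interval meets a bounded number of exceptional intervals. If $J$ is exceptional and $\|\cdot\|_J$ denotes the $H^1$ norm on its unit neighborhood, the Sobolev inequality gives, for every test field $Z$,

$$\int_J|Z|(|Z|+|\dot Z|)\,dt\le C|J|^{1/2}\|Z\|_J^2. \tag{9}$$

– **Step (2): Crossing intervals.** Let $\psi_1$ be the affine function that agrees with $\psi$ at $0$ and $s_1$. It is decreasing, so $\psi'\le(\psi-\psi_1)'$. Integrating by parts on a crossing interval $J$, and using $|\dot s|\ge\sigma$, (7) and (9), we obtain

$$\int_J\psi'Py^2dt\le-\int_J(\psi-\psi_1)\frac d{dt}\Big(\frac{Py^2}{\dot s}\Big)dt\le C\sigma^{-2}|J|^{1/2}\|Y\|_J^2\le C\sqrt\sigma\,\|Y\|_J^2. \tag{10}$$

– **Step (3): Grazing intervals.** On the closure of a grazing interval $J$, consider the positive function

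$$E=\varphi(s)+\frac{\dot s^2}{2P}.$$

By (7), $\dot E=-\dot s^2\dot P/(2P^2)$, so $|\dot E|\le CE$. Let $E_0$ be the minimum of $E$. Since $|J|\le C\mu^{3/2}$, we have

$$\lambda E\le E_0\le E\quad\text{on }J. \tag{11}$$

Put $\theta=(\lambda-\psi(\delta))/(1-\psi(\delta))\in\,]0,\lambda[$. Define a smooth function $w$ by $w(0)=0$ and

$$w'=\tfrac12\theta(1-\psi)\ \text{ on }[0,\delta],\qquad w'=\tfrac12(\lambda-\psi)\ \text{ on }[\delta,\sigma/4].$$

Then $0\le w'\le1/2$. Set $\omega=1+w(s)/E_0$. Using $\dot s^2=2P(E-\varphi)$, we find

$$\ddot\omega+\psi'P\omega=\frac P{E_0}W,\qquad W=2w''(E-\varphi)-w'\psi+\psi'(w+E_0).$$

We claim that $W\le0$.

*Case (1)* $s\le\delta$. Here

$$W=\psi'(E_0-\theta E+\theta\varphi+w)-w'\psi .$$

This is nonpositive, because $\psi'\le0$ and $\theta E\le E_0$ by (11).

*Case (2)* $s\ge\delta$. Here $\psi'\ge0$ and

$$W=\psi'(E_0-E)+\psi'(\varphi+w)-\tfrac12\psi(\lambda-\psi).$$

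The first term is nonpositive. The derivative of $2(\varphi+w)$ is at most $2$ on $[0,\delta]$, and afterwards it equals the nondecreasing function $\lambda+\psi$. Thus

$$2(\varphi+w)\le2\delta+(s-\delta)(\lambda+\psi)\le(s+3\delta)(\lambda+\psi).$$

By (4), $\psi'(\varphi+w)\le\frac12\psi(\lambda-\psi)$, which proves the claim.

Now write $y=\omega\hat y$ and use Jacobi's identity

$$\dot y^2-\psi'Py^2=\omega^2\dot{\hat y}^2+\frac d{dt}(\omega\dot\omega\hat y^2)-\omega(\ddot\omega+\psi'P\omega)\hat y^2.$$

We have $\omega\ge1$ on $J$, while $\omega=1$ and $\dot\omega=0$ at its ends. Therefore

$$\int_J(\dot y^2-\psi'Py^2)\,dt\ge\int_J\dot{\hat y}^2dt. \tag{12}$$

The function $\omega$ may be very large, but $\psi\omega$ is bounded. Indeed, (6) and (11) give $\psi w\le s\psi/2\le\varphi\le2E_0$. Hence

$$\psi\omega\le3,\qquad\psi|y|\le3|\hat y|. \tag{13}$$

– **Step (4): Conclusion.** Let $\hat Y=(\hat y,\xi)$ on the grazing intervals, and $\hat Y=Y$ elsewhere. This is again a test field.

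Outside the exceptional intervals, the coefficients of $Q_{G_\mu}$ and $Q_G$ differ by $O(\mu)$. On the exceptional intervals we use (8), together with (10), or with (12) and (13). The resulting terms that are quadratic in the derivatives agree with those of $Q_G(\gamma;\hat Y)$ up to a factor $1+O(\mu)$. The lower order terms of both forms are bounded by (9). Summing over the intervals, we get

$$Q_{G_\mu}(\gamma;Y)\ge Q_G(\gamma;\hat Y)-C(\mu+\sigma^{1/4})\|\hat Y\|^2.$$

The $G$-acceleration of $\gamma$ is bounded, and it is $O(\mu)$ outside the exceptional intervals. So its integral over any interval of fixed length tends to zero with $\mu$, uniformly in $\gamma$. By Gronwall's inequality, Proposition 2.2 applies to $\gamma$ when $\mu$ is small. Using (13) once more, we conclude that

$$Q_{G_\mu}(\gamma;Y)\ge\frac c2\|\hat Y\|^2\ge\frac c{18}(\min\psi)^2\int|Y|^2dt .$$

For $G_\mu$-normal fields this is (1), so $G_\mu\in\mathcal A$. □

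The segments of $G_\mu$ converge to those of $G$. Nevertheless, the layer has a large effect on convex hulls. In the next statement, $\Sigma_0$ is a compact component of the preimage of $\Sigma$ in $M$, and we use the lifted collar.

**Proposition 4.1** *Let $u:\Sigma_0\to\mathbb R$ be smooth and $u_0\in\mathbb R$. Assume that at each point of $\{u\ge u_0\}$ there is $v\in\ker du$ with $\operatorname{Hess}_{H_0}u(v,v)<0$. If $\mu$ is small, then every $G_\mu$-convex set $C$ whose interior contains $[0,s_1]\times\{u=u_0\}$ also contains $\{s_1\}\times\{u\ge u_0\}$.*

*Proof* By compactness, there is $\kappa>0$ with the following property for all small $\mu$. At each point of $[0,s_1]\times\{u\ge u_0\}$, some $H_{\varphi(s)}$-unit vector $v\in\ker du$ satisfies $\operatorname{Hess}_{H_{\varphi(s)}}u(v,v)\le-\kappa$. Set

$$U(s)=\frac\kappa{2C_0}\int_0^s\frac{dr}{\psi(r)},\qquad K=\{(s,x):0\le s\le s_1,\ u_0\le u(x)\le u_0+U(s)\}.$$

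By (5), $K$ contains $\{s_1\}\times\{u\ge u_0\}$ when $\mu$ is small. We show that $K\subseteq\operatorname{int}C$.

Otherwise, let $z$ minimize $u$ on the compact set $K\setminus\operatorname{int}C$. By assumption $u>u_0$ at $z$, and hence $s>0$ there. Consider the geodesic through $z$ with velocity $(0,v)$. At $z$, the first derivatives of $s$, $u$ and $U$ along it vanish, and (7) gives

$$\ddot s<0,\qquad\ddot u\le-\kappa,\qquad\ddot u-\ddot U\le-\kappa+\frac{\kappa P}{2C_0}<0.$$

So the nearby points on both sides of $z$ belong to $K$ and have a smaller value of $u$. They lie in the convex set $\operatorname{int}C$. Then $z\in\operatorname{int}C$, a contradiction. □

The hypothesis holds on thin ellipsoids.

*Example 4.1* Let $n\ge3$ and write $r_p=d_G(\cdot,p)$. Fix $r_0>0$, smaller than the injectivity radius of $N$, such that

$$0.9/r_p\le\operatorname{Hess}r_p(v,v)\le1.1/r_p$$

whenever $0<r_p<r_0$ and $v$ is a unit vector orthogonal to $\operatorname{grad}r_p$. For $0<\ell=d_G(p,q)<r_0/2$ and small $e>0$, set

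$$\Sigma_0=\{r_p+r_q=\ell+e\},\qquad u=\tfrac12(r_p-r_q),\qquad u_0=\tfrac14(\ell+e).$$

The gradient of $r_p+r_q$ vanishes only on $[p,q]$, so $\Sigma_0$ is smooth. The Hessian of $r_p+r_q$ is positive on every vector that is not parallel to both $\operatorname{grad}r_p$ and $\operatorname{grad}r_q$. A vector parallel to both is normal to $\Sigma_0$. Thus $\Sigma_0$ has positive definite second fundamental form.

The gradient of $r_p-r_q$ is tangent to $\Sigma_0$. So the intrinsic Hessian of $u$ is the restriction of $\frac12(\operatorname{Hess}r_p-\operatorname{Hess}r_q)$. Since $\dim\Sigma_0\ge2$, at each point there is a unit tangent vector $v\in\ker du$, and it is orthogonal to both gradients. On $\{u\ge u_0\}$ we have $r_p\ge3r_q$, and therefore $\operatorname{Hess}u(v,v)<0$.

As $e\to0$, the hypersurface $\Sigma_0$ shrinks to $[p,q]$, and $\{u=u_0\}$ shrinks to $m_{3/4}(p,q)$. The set $\{u\ge u_0\}$ contains a point at distance $e/2$ from $q$. Thus, for small $e$ and then small $\mu$, a $G_\mu$-convex set containing a given neighborhood of $m_{3/4}(p,q)$ must contain a point close to $q$.

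## 5 Decomposition of Quasiconvex Functions

We begin with the positive result. As in [2], we refine the chain of sublevel sets and then represent it by a real function. The representation uses a countable base, a familiar device in utility theory.

**Theorem 5.1** *Let $M$ be a complete, simply connected surface without conjugate points. Let $f:M\to\mathbb R$ be quasiconvex, with all $S_f(x)$ closed. Then $f=h\circ g$, where $g$ is neatly quasiconvex, all $S_g(x)$ are closed, and $h:\operatorname{Im}g\to\mathbb R$ is nondecreasing.*

*Proof* The proof has two steps.

– **Step (1): Between nonempty closed convex sets $A\subsetneq B$ there is a third one.** Distinct lines meet at most once, and transversally. So each line bounds two closed convex half-planes.

Take $z\in B\setminus A$, a point $a\in A$ nearest to $z$, and the midpoint $c$ of $[a,z]$. Let $L$ be the line through $a$ perpendicular to $[a,z]$. By the first variation formula, $A$ lies in the closed half-plane bounded by $L$ that does not contain $c$.

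The directions from $c$ to the points of $L$ form an arc with no antipodal pair. The direction $v$ towards $a$ is interior to this arc. Choose a closed half-circle containing the arc; it does not contain $-v$. The corresponding half-plane $\Pi$ contains $c$ but not $z$. It also contains $A$, since every segment from $c$ to $A$ meets $L$. Hence $A\subsetneq B\cap\Pi\subsetneq B$.

– **Step (2): Construction of $g$ and $h$.** Let $\mathcal C$ be a maximal chain of nonempty closed convex sets containing all $S_f(x)$. By maximality, the intersection $C(x)$ of the members that contain $x$ belongs to $\mathcal C$. Fix a countable base $(O_j)_{j\ge1}$ and set

$$g(x)=\sum_{j:\,O_j\cap C(x)\ne\emptyset}2^{-j}.$$

This sum increases strictly with the closed set $C(x)$. Thus $S_g(x)=C(x)\subseteq S_f(x)$. It follows that $g$ is quasiconvex, and that $h(g(x))=f(x)$ defines a nondecreasing function.

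Suppose that $x$ does not minimize $g$. Then $A=\overline{S_g^<(x)}$ is a nonempty closed convex subset of $C(x)$. Every member of $\mathcal C$ either contains $C(x)$ or is contained in $A$. By Step (1) and maximality, $A=C(x)$. So $x\in A$, and $x$ is not a local minimum. □

We now prove the main result.

**Theorem 5.2** *Let $N$ be a closed manifold of dimension $n\ge3$ with universal cover $M$, and let $\varepsilon>0$. The set $\mathcal A$ of Anosov metrics on $N$ has a subset $\mathcal O$ with the following properties.*

*(i) $\mathcal O$ is open in $\mathcal A$ for the $C^0$ topology, and dense in $\mathcal A$ for the $C^{0,\alpha}$ topology for every $\alpha\in[0,1[$.*

*(ii) For each metric in $\mathcal O$, every convex set $C\ne M$ lies in the $\varepsilon$-neighborhood of a line.*

*Proof* Let $\mathcal O$ be the $C^0$ interior, in $\mathcal A$, of the set of metrics with the property in (ii). It suffices to approximate by elements of $\mathcal O$ a metric $G$ provided by Proposition 3.2. All balls below are $G$-balls, and all neighborhoods of $G$ are open subsets of $\mathcal G$.

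– **Step (1): A convex set that is not in a tube contains a ball.** Take $\mathcal T$ from Proposition 3.3. The closed $G$-convex hull of each triple of $\mathcal T$ has nonempty interior. By Proposition 3.1, one ball is contained in the hulls of all nearby triples, for all nearby metrics.

Since $\mathcal T$ is compact modulo deck transformations, we obtain $\rho\in\,]0,r_0/4[$ and a neighborhood $\mathcal U_1$ of $G$ with the following property. For $G'\in\mathcal U_1$, every $G'$-convex set either lies in the $\varepsilon$-neighborhood of a $G'$-line or contains a ball of radius $\rho$.

– **Step (2): A growth condition.** Consider the following property of $G'\in\mathcal G$:

$$\overline B(x,1.1\rho)\subseteq\operatorname{int}\operatorname{conv}_{G'}B(x,\rho)\quad\text{for all }x\in M. \tag{14}$$

If it holds, a convex set containing $B(x,\rho)$ contains $B(x',\rho)$ whenever $d_G(x,x')\le\rho/10$. By iteration, the set is all of $M$.

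Property (14) is open in $\mathcal G$. Indeed, fix $x$ and apply Proposition 3.1 at $G'$, with $A=B(x,\rho)$ and $K$ a closed ball slightly larger than $\overline B(x,1.1\rho)$. The resulting points $a_i$ belong to $B(x',\rho)$ for all $x'$ near $x$. So the inclusion persists for nearby centers and metrics, and compactness of $N$ finishes the argument.

It remains to choose $\Sigma$ so that $G_\mu$ satisfies (14) for all small $\mu$.

– **Step (3): Choice of $\Sigma$.** Take finitely many points $x_j$ such that the deck translates of the balls $B(x_j,\rho/50)$ cover $M$. The $G$-convex hull of the sphere $\partial B(x_j,1.2\rho)$ contains the ball that it bounds. Proposition 3.1 gives finitely many points $q_{ji}$ on this sphere, a number $\beta>0$ and a neighborhood $\mathcal U_2$ of $G$, such that for $G'\in\mathcal U_2$ and each $j$,

$$\text{a }G'\text{-convex set meeting all }B(q_{ji},\beta)\text{ contains }\overline B(x_j,1.15\rho). \tag{15}$$

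Note that $m_{3/4}(x_j,q_{ji})$ is at distance $0.9\rho$ from $x_j$. We perturb the segments $[x_j,q_{ji}]$ slightly, to segments $[p'_{ji},q'_{ji}]$ whose projections to $N$ are pairwise disjoint and which satisfy

$$m_{3/4}(p'_{ji},q'_{ji})\in B(x_j,0.95\rho),\qquad q'_{ji}\in B(q_{ji},\beta).$$

This can be done one segment at a time. First choose $p'_{ji}$ outside all translates of the previous segments. The lines through $p'_{ji}$ that meet those translates cover a countable union of smooth two-dimensional images. Since $n\ge3$, this set has measure zero, and we choose $q'_{ji}$ outside it.

Surround each segment by an ellipsoid as in Example 4.1. Take the ellipsoids so thin that their projections are embedded and pairwise disjoint, that $\{u=u_0\}\subseteq B(x_j,0.95\rho)$, and that $\{u\ge u_0\}$ meets $B(q_{ji},\beta)$. Let $\Sigma$ be the union of the projections.

– **Step (4): Conclusion.** For small $\mu$, Theorem 4.1 gives $G_\mu\in\mathcal A\cap\mathcal U_1\cap\mathcal U_2$. Let $x\in M$. After a deck transformation, we may assume $x\in B(x_j,\rho/50)$.

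The set $C=\operatorname{conv}_{G_\mu}B(x,\rho)$ contains $B(x_j,0.98\rho)$. Since $s_1\to0$, its interior contains $[0,s_1]\times\{u=u_0\}$ for each ellipsoid with first index $j$. By Proposition 4.1, $C$ meets every $B(q_{ji},\beta)$. By (15), it contains $\overline B(x_j,1.15\rho)$, which is a neighborhood of $\overline B(x,1.1\rho)$.

Only finitely many ellipsoids are involved, so the required smallness of $\mu$ does not depend on $x$. Thus $G_\mu$ satisfies (14), and $G_\mu\in\mathcal O$ by Steps (1) and (2). Finally, $G_\mu\to G$ in $C^{0,\alpha}$. □

No continuity of the functions is assumed in the following consequence.

**Corollary 5.1** *Under the assumptions of Theorem 5.2, let $M$ carry a metric of $\mathcal O$. Then:*

*(i) $M$ is the convex hull of any three points that do not lie in the $\varepsilon$-neighborhood of a common line, and such triples exist.*

*(ii) Every quasiconvex function on $M$ attains its maximum, and equals it outside the $\varepsilon$-neighborhood of a line.*

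*(iii) Every neatly quasiconvex function, and in particular every finite convex function, is constant.*

*(iv) No nonconstant function has the form $h\circ g$ with $g$ neatly quasiconvex.*

*Proof* A triple within distance $\varepsilon$ of a line has defect at most $6\varepsilon$. Since spheres are connected, there are equilateral triples of every side length. Those with side greater than $6\varepsilon$ lie in no closed $\varepsilon$-tube. Together with Theorem 5.2 this proves (i), and it shows that no closed $\varepsilon$-tube is all of $M$.

Let $f$ be quasiconvex, and let $b$ be its maximum on such a triple. By (i), $f\le b$ on $M$. The set $\{f<b\}$ is convex and different from $M$, so it lies in a tube. This proves (ii).

Any point outside the closure of this tube is a local minimum of $f$ with value $\max f$. If it is a global minimum, then $f$ is constant. This proves (iii), and (iv) follows. □

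Closed hyperbolic manifolds exist in every dimension, so the corollary applies to arbitrarily small uniform perturbations of $\mathbb H^n$ for each $n\ge3$. Example 2.1 shows that the tube can be replaced neither by a bounded set nor by the line itself. The restriction on the dimension is necessary, by Theorem 5.1. The last two examples concern the remaining assumptions.

*Example 5.1* Density fails in the $C^1$ topology. Let $G$ have sectional curvature at most $-1$, and set $g=\cosh d_G(\cdot,x_0)$. Hessian comparison gives $\operatorname{Hess}g\ge g\,G$, while $|dg|\le g$. So $g$ remains strictly convex for every metric on $N$ that is sufficiently $C^1$-close to $G$.

*Example 5.2* The class $\mathcal A$ cannot be replaced by $\mathcal G$ for every $N$. On a torus, every metric without conjugate points is flat [13]. The universal cover is then Euclidean, and the decomposition of [2] holds.

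## 6 Conclusions

On complete surfaces with unique geodesics, the non-global local minima of a quasiconvex function with closed sublevel sets can always be eliminated. In every higher dimension, uniqueness of geodesics gives no such guarantee. For each $\varepsilon>0$ and a $C^0$-open and dense set of Anosov metrics on a closed manifold, every quasiconvex function on the universal cover is constant outside the $\varepsilon$-neighborhood of a geodesic. Only the constant functions are then free of non-global local minima.

The reason is that segments depend continuously on the metric, whereas convex hulls are only lower semicontinuous. Near a negatively curved metric on a closed manifold of dimension at least three, the threshold lies at one derivative. Strictly convex functions on the cover survive $C^1$-small perturbations. In contrast, perturbations that are small in $C^{0,\alpha}$, for any $\alpha<1$, can remove all nonconstant finite convex functions while keeping geodesics unique.
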